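# A Short Proof of the Contraction Property for Sparse Covariance Matrix Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sparse covariance matrix can be estimated from quadratic measurements by solving a sequence of weighted ℓ₁ problems. The main theorem of Wang and Zhao states that the errors of the approximate solutions contract to the oracle level. We give a self-contained proof that consists of a lower bound and an upper bound on one quantity: the symmetrized Bregman divergence of the loss plus a multiple of the ℓ₁ error off the true support. The proof uses no cone condition, no restricted eigenvalues, and no enlarged support sets. It yields the original inequality with the same leading constant and a smaller contraction factor, under a weaker sparse eigenvalue condition. The oracle statistical rate follows.**

***Index Terms*—Covariance matrix sensing, multistage convex relaxation, contraction property, sparse eigenvalues, Maurey's empirical method.**

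## I. Introduction

Second-order statistics must often be recovered by devices that cannot store the underlying signal. Covariance matrix sensing records a few energy measurements instead. In the quadratic model [1], [2], the data are

$$y_i=\boldsymbol a_i^\top\mathbf\Sigma^*\boldsymbol a_i+\eta_i,\qquad i=1,\dots,m,\tag{1}$$

where $\mathbf\Sigma^*\in\mathbb R^{d\times d}$ is sparse and positive definite, the $\boldsymbol a_i$ are known, and the $\eta_i$ are noise.

Non-convex penalties such as SCAD [3] and MCP [4] reduce the bias of $\ell_1$ regularization. They can be handled by repeatedly reweighting the $\ell_1$ norm [5], [6]. Wang and Zhao [1, Theorem 11] applied this method to (1) and bounded the error of each stage by an oracle term, an optimization term, and a fixed fraction of the preceding error.

Their proof follows the scheme of [7], [8]. It enlarges the true support by the entries with small weights and bounds the size of this set at every stage. It then places the error in a cone around that set and quotes a comparison between sparse and restricted eigenvalues. Finally, it removes the added entries from the resulting bound. Pan, Sun and Zhou [9, Proposition 2.2] obtain a closely related inequality, with strong convexity on a cone as a hypothesis. The analyses in [10], [11] also assume a condition on a cone. In addition, they use a bound on the concavity of the penalty, which is not available under the assumptions of [1].

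In this paper, two changes remove the enlarged sets and the cone. First, we measure all unfavorable weights, on and off the support, by one matrix, which is dominated entrywise by the preceding error. Second, we add the off-support $\ell_1$ error to the Bregman divergence. The sum has a lower bound in *every* direction, and the constant in this bound is exactly the smallest sparse eigenvalue.

The tools are known. The sampling step is Maurey's empirical method [12], used as in Oliveira's transfer principle [13, Lemma 5.1]. Letting the penalty compensate for missing curvature, and extending a local bound along rays, both appear in [14], [15]. A basic inequality that retains the off-support $\ell_1$ error appears in [10, Lemma 1]. On the support, our estimate of the weights is [1, (15)]. The contribution is the shorter argument that the two changes permit. It is given in Appendices A-A and A-B and invokes none of these results.

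## II. Problem Formulation

We work with symmetric $d\times d$ matrices and the trace inner product. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise, $\|\cdot\|_0$ counts nonzero entries, and $\odot$ is the entrywise product. Let $\mathcal S^*$ be the support of $\mathbf\Sigma^*$, with size $s^*$ and complement $\overline{\mathcal S^*}$. A set in a subscript means that all other entries are replaced by zero. Since $\mathbf\Sigma^*\succ\mathbf 0$, the set $\mathcal S^*$ is symmetric and contains the diagonal.

For $\tau\ge0$ and $\lambda>0$, the problem studied in [1] is

$$\min_{\mathbf\Sigma\succ\mathbf 0}\Big\{f(\mathbf\Sigma)+\sum_{j,k}p_\lambda(|\Sigma_{jk}|)\Big\},\qquad f(\mathbf\Sigma)=\frac1{2m}\sum_{i=1}^m(y_i-\boldsymbol a_i^\top\mathbf\Sigma\boldsymbol a_i)^2-\tau\log\det\mathbf\Sigma.$$

The Hessian of $f$ at $\mathbf\Sigma$ is the nonnegative quadratic form

$$H_{\mathbf\Sigma}(\mathbf V)=\frac1m\sum_{i=1}^m(\boldsymbol a_i^\top\mathbf V\boldsymbol a_i)^2+\tau\|\mathbf\Sigma^{-1/2}\mathbf V\mathbf\Sigma^{-1/2}\|_{\mathsf F}^2.\tag{2}$$

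**Assumption 1.** *The $\eta_i$ are independent, centered, and sub-Gaussian with variance proxy $\sigma^2$. They are independent of the sensing vectors.*

Only the corollaries use Assumption 1. The main theorem is deterministic.

**Assumption 2.** *The weight function $p'_\lambda:[0,\infty)\to[0,\lambda]$ is non-increasing. For some $0<c<\alpha$, it satisfies $p'_\lambda(c\lambda)\ge\lambda/2$ and vanishes on $[\alpha\lambda,\infty)$.*

These properties are part of [1, Assumption 2]. Continuity of $p'_\lambda$ is not required.

## III. Optimization Algorithm

The majorization-minimization algorithm of [1] starts at $\widetilde{\mathbf\Sigma}^{(0)}=\mathbf I$. At stage $q=1,\dots,Q$, it approximately solves

$$\min_{\mathbf\Sigma\succ\mathbf 0}\big\{f(\mathbf\Sigma)+\|\mathbf\Lambda^{(q-1)}\odot\mathbf\Sigma\|_1\big\},\qquad \Lambda^{(q-1)}_{jk}=p'_\lambda\big(|\widetilde\Sigma^{(q-1)}_{jk}|\big).\tag{3}$$

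**Definition 3.** A matrix $\widetilde{\mathbf\Sigma}^{(q)}\succ\mathbf 0$ is *$\varepsilon$-optimal* for (3) if some $\mathbf\Xi\in\partial\|\widetilde{\mathbf\Sigma}^{(q)}\|_1$ satisfies

$$\big\|\nabla f(\widetilde{\mathbf\Sigma}^{(q)})+\mathbf\Lambda^{(q-1)}\odot\mathbf\Xi\big\|_{\max}\le\varepsilon.$$

The results below hold for every sequence of $\varepsilon$-optimal solutions, whichever solver produces it.

## IV. Statistical Theories

We first list the hypotheses. We then state the contraction property, compare it with the statement in [1], and derive the rates.

### A. Assumptions

**Definition 4** (Sparse Eigenvalues)**.** Fix $r>0$ and let $\mathcal B(\mathbf\Sigma^*,r)=\{\mathbf\Sigma\succ\mathbf 0:\|\mathbf\Sigma-\mathbf\Sigma^*\|_{\mathsf F}\le r\}$. Let $\rho_n^-$ and $\rho_n^+$ be the infimum and supremum of $H_{\mathbf\Sigma}(\mathbf V)$ over $\mathbf\Sigma\in\mathcal B(\mathbf\Sigma^*,r)$ and symmetric $\mathbf V$ with $\|\mathbf V\|_{\mathsf F}=1$ and $\|\mathbf V\|_0\le n$.

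**Assumption 5.** *There are numbers $\rho,L\in(0,\infty)$ and an integer $\widetilde s$ such that*

$$\rho^-_{2s^*+2\widetilde s}\ge\rho,\qquad\rho_2^+\le L,\qquad\widetilde s\ge72\,(L/\rho)\,s^*.$$

**Assumption 6.** *Every $(j,k)\in\mathcal S^*$ satisfies $|\Sigma^*_{jk}|\ge(\alpha+c)\lambda$.*

**Assumption 7.** *The parameters satisfy*

$$\varepsilon\le\frac\lambda8,\qquad c\ge\frac3{2\rho},\qquad r\ge R:=\frac{3\lambda\sqrt{s^*}}{2\rho}.$$

### B. Statistical Guarantees and Consequences

**Theorem 8** (Contraction Property)**.** *Let Assumptions 2, 5, 6 and 7 hold, and let $\|\nabla f(\mathbf\Sigma^*)\|_{\max}\le\lambda/4$. Then, for $1\le q\le Q$, we have $\|\widetilde{\mathbf\Sigma}^{(q)}-\mathbf\Sigma^*\|_{\mathsf F}<R$ and*

$$\big\|\widetilde{\mathbf\Sigma}^{(q)}-\mathbf\Sigma^*\big\|_{\mathsf F}\le\frac1\rho\big\|(\nabla f(\mathbf\Sigma^*))_{\mathcal S^*}\big\|_{\mathsf F}+\frac1\rho\,\varepsilon\sqrt{s^*}+\delta\big\|\widetilde{\mathbf\Sigma}^{(q-1)}-\mathbf\Sigma^*\big\|_{\mathsf F},\tag{4}$$

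*where $\delta=1/(c\rho)\le2/3$.*

*Remark 9.* With $\rho=\rho^-_{2s^*+2\widetilde s}$, inequality (4) is the conclusion of [1, Theorem 11]. Several hypotheses of that theorem appear only in its proof, so we record the correspondence.

- Assumption 6 of [1] requires $\widetilde s\ge C_1(\rho^+_{2s^*+2\widetilde s}/\rho)^2s^*$ for a "generic constant" $C_1$. We read this in the usual way, as a sufficiently large absolute constant. Any $C_1\ge72$ gives our Assumption 5. Our Assumption 6 is [1, Assumption 8].
- The bounds $\|\nabla f(\mathbf\Sigma^*)\|_{\max}\le\lambda/4$ and $\varepsilon\le\lambda/8$ open the proof of [1, Lemma 20].
- The last step of that proof needs $r>(2+\sqrt2)\lambda\sqrt{s^*}/(2\rho)$, which implies $r\ge R$. A condition of this form is explicit in [16, Assumption 3].
- In [1, Lemma 21], $c$ is fixed at $(2+\sqrt2)/(2\rho)$. For this value we obtain $\delta=2/(2+\sqrt2)$, whereas [1] obtains $3/(2+\sqrt2)$.

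Thus Theorem 8 contains the result of [1] under the hypotheses used there. Appendix B shows that the statement is false without a lower bound on $c$ or on $C_1$.

For the rates, we condition on the sensing vectors, which determine the Hessian (2). Given constants $C_2,C_3$, let

$$\tau\|(\mathbf\Sigma^*)^{-1}\|_{\max}\le\frac{C_2}{\sqrt m},\qquad\varepsilon\le\frac{C_3}{\sqrt m},\qquad\lambda\ge\frac{4(\sigma\sqrt{6L\log d}+C_2)}{\sqrt m}.\tag{5}$$

**Corollary 10.** *Let Assumptions 1, 2, 5, 6, 7 and condition (5) hold. With probability at least $1-2/d$,*

$$\big\|\widetilde{\mathbf\Sigma}^{(1)}-\mathbf\Sigma^*\big\|_{\mathsf F}\le\frac{3\lambda\sqrt{s^*}}{2\rho}.$$

**Corollary 11.** *Suppose in addition that $Q\ge1+\log_{3/2}(\lambda\sqrt m)$. For every $u>0$, with probability at least $1-2/d-u^{-2}$,*

$$\big\|\widetilde{\mathbf\Sigma}^{(Q)}-\mathbf\Sigma^*\big\|_{\mathsf F}\le\frac3\rho\Big(u\sigma\sqrt L+C_2+C_3+\frac12\Big)\sqrt{\frac{s^*}m}.$$

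Take $\lambda\asymp\sqrt{\log d/m}$ with $\rho,L,\sigma$ fixed and $d\to\infty$. The first stage then has error of order at most $\sqrt{s^*\log d/m}$, and $O(\log\log d)$ stages give the oracle rate $\mathcal O_p(\sqrt{s^*/m})$. These are the rates of [1, Corollaries 13 and 14].

## V. Conclusion and Discussion

The contraction property follows from one lemma, one application of the Cauchy–Schwarz inequality, and a short induction. This replaces Proposition 18 and Lemmas 19, 20, 21, 26 and 27 of [1], together with the computation that combines them. If one assumes strong convexity on a cone, as in [9], the sampling step can be deleted as well. It is needed only for directions $\mathbf Z$ with $\|\mathbf Z_{\overline{\mathcal S^*}}\|_1\le12\sqrt{s^*}\|\mathbf Z\|_{\mathsf F}$.

The proof bounds the Hessian from above only on matrices with two nonzero entries, which is useful for model (1). The matrix $\mathbf I/\sqrt d$ has at most $s^*$ nonzero entries, so $\rho^+_{2s^*+2\widetilde s}\ge(md)^{-1}\sum_i\|\boldsymbol a_i\|_2^4$. For isotropic sensing vectors, the right side has mean at least $d$. This direction does not enter $\rho_2^+$.

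## Appendix A: Proof of Statistical Theory

Write $\mathbf G=\nabla f(\mathbf\Sigma^*)$. For symmetric $\mathbf Z$ with $\mathbf\Sigma^*+\mathbf Z\succ\mathbf 0$, define

$$\Phi(\mathbf Z)=\langle\nabla f(\mathbf\Sigma^*+\mathbf Z)-\mathbf G,\mathbf Z\rangle+\frac\lambda8\|\mathbf Z_{\overline{\mathcal S^*}}\|_1.$$

Subsection A-A bounds $\Phi$ from below. Subsection A-B bounds it from above at each iterate and proves Theorem 8. Subsections A-C and A-D concern only the corollaries.

### A. Technical Lemma

**Lemma 12.** *If Assumption 5 holds and $R\le r$, then $\Phi(\mathbf Z)\ge\rho\|\mathbf Z\|_{\mathsf F}\min\{\|\mathbf Z\|_{\mathsf F},R\}$.*

*Proof:* By convexity of $f$, the ratio $\Phi(t\mathbf Z)/t$ is non-decreasing on $(0,1]$. Taking $t=R/\|\mathbf Z\|_{\mathsf F}$ when $\|\mathbf Z\|_{\mathsf F}>R$, we reduce to the case $\|\mathbf Z\|_{\mathsf F}\le R$. The mean value theorem then gives

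$$\Phi(\mathbf Z)=H(\mathbf Z)+\lambda b/8,\qquad b=\|\mathbf Z_{\overline{\mathcal S^*}}\|_1,$$

where $H$ is the Hessian form at a point of $\mathcal B(\mathbf\Sigma^*,r)$. We must show that $\Phi(\mathbf Z)\ge\rho\|\mathbf Z\|_{\mathsf F}^2$. This holds if $b=0$, because $\mathbf Z$ is then $s^*$-sparse. It also holds if $\lambda b/8\ge\rho\|\mathbf Z\|_{\mathsf F}^2$, because $H\ge0$. We may therefore assume

$$0<b<8\rho R^2/\lambda=18\lambda s^*/\rho.\tag{6}$$

Draw $(j,k)\in\overline{\mathcal S^*}$ with probability $|Z_{jk}|/b$, and set

$$\mathbf U=\frac b2\operatorname{sign}(Z_{jk})(\boldsymbol e_j\boldsymbol e_k^\top+\boldsymbol e_k\boldsymbol e_j^\top),$$

where the $\boldsymbol e_j$ are the coordinate vectors. Then $\mathbb E\mathbf U=\mathbf Z_{\overline{\mathcal S^*}}$. Since $j\ne k$, we have $\|\mathbf U\|_0=2$ and $H(\mathbf U)\le Lb^2/2$.

Let $\mathbf V$ be $\mathbf Z_{\mathcal S^*}$ plus the average of $\widetilde s$ independent copies of $\mathbf U$. Then $\mathbb E\mathbf V=\mathbf Z$ and $\|\mathbf V\|_0\le s^*+2\widetilde s$. Jensen's inequality, Assumption 5 and independence give

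$$\rho\|\mathbf Z\|_{\mathsf F}^2\le\rho\,\mathbb E\|\mathbf V\|_{\mathsf F}^2\le\mathbb EH(\mathbf V)=H(\mathbf Z)+\frac{\mathbb EH(\mathbf U)-H(\mathbb E\mathbf U)}{\widetilde s}\le H(\mathbf Z)+\frac{Lb^2}{2\widetilde s}.$$

By (6) and $\widetilde s\ge72Ls^*/\rho$, the last term is at most $\lambda b/8$. ∎

### B. Proof of Theorem 8

*Proof:* For $q\ge0$, let $\mathbf\Delta^{(q)}=\widetilde{\mathbf\Sigma}^{(q)}-\mathbf\Sigma^*$. Ideal weights would vanish on $\mathcal S^*$ and be at least $\lambda/2$ elsewhere. We measure the departure from this by

$$D^{(q)}_{jk}=\begin{cases}\Lambda^{(q)}_{jk},&(j,k)\in\mathcal S^*,\\[2pt]\max\{\lambda/2-\Lambda^{(q)}_{jk},\,0\},&(j,k)\notin\mathcal S^*.\end{cases}$$

This number lies in $[0,\lambda]$. By Assumptions 2 and 6, it vanishes if $|\Delta^{(q)}_{jk}|\le c\lambda$, because $|\widetilde\Sigma^{(q)}_{jk}|$ is then at least $\alpha\lambda$ on $\mathcal S^*$ and at most $c\lambda$ off $\mathcal S^*$. Hence $D^{(q)}_{jk}\le|\Delta^{(q)}_{jk}|/c$ for all $j,k$, and

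$$\|\mathbf D^{(q)}\|_{\mathsf F}\le\|\mathbf\Delta^{(q)}\|_{\mathsf F}/c.\tag{7}$$

Fix $q\ge1$ and write $\mathbf\Delta=\mathbf\Delta^{(q)}$. The subgradient in Definition 3 satisfies $|\Xi_{jk}|\le1$ everywhere and $\Xi_{jk}\Delta_{jk}=|\Delta_{jk}|$ off $\mathcal S^*$. Therefore

$$\Phi(\mathbf\Delta)\le\sum_{(j,k)\in\mathcal S^*}\big(|G_{jk}|+\varepsilon+\Lambda^{(q-1)}_{jk}\big)|\Delta_{jk}|+\sum_{(j,k)\notin\mathcal S^*}\Big(|G_{jk}|+\varepsilon+\frac\lambda8-\Lambda^{(q-1)}_{jk}\Big)|\Delta_{jk}|.$$

Since $|G_{jk}|+\varepsilon+\lambda/8\le\lambda/2$, each coefficient in the second sum is at most $D^{(q-1)}_{jk}$. Apply the Cauchy–Schwarz inequality on the right and Lemma 12 on the left, and divide by $\|\mathbf\Delta\|_{\mathsf F}$. This gives

$$\rho\min\{\|\mathbf\Delta^{(q)}\|_{\mathsf F},R\}\le\|\mathbf G_{\mathcal S^*}\|_{\mathsf F}+\varepsilon\sqrt{s^*}+\|\mathbf D^{(q-1)}\|_{\mathsf F},\tag{8}$$

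which also holds when $\mathbf\Delta=\mathbf 0$.

It remains to remove the minimum. Since $\mathbf I$ vanishes off $\mathcal S^*$, so does $\mathbf D^{(0)}$, and thus $\|\mathbf D^{(0)}\|_{\mathsf F}\le\lambda\sqrt{s^*}$. Whenever $\|\mathbf D^{(q-1)}\|_{\mathsf F}\le\lambda\sqrt{s^*}$, the right side of (8) is at most $\frac{11}8\lambda\sqrt{s^*}<\rho R$. Then $\|\mathbf\Delta^{(q)}\|_{\mathsf F}<R$, and (7) gives $\|\mathbf D^{(q)}\|_{\mathsf F}\le R/c\le\lambda\sqrt{s^*}$. By induction, $\|\mathbf\Delta^{(q)}\|_{\mathsf F}<R$ for all $q\ge1$. Substituting (7) at stage $q-1$ into (8) now proves (4). ∎

### C. Concentration Inequality

**Lemma 13.** *Let Assumptions 1 and 5 hold, and put $\mathbf W=m^{-1}\sum_i\eta_i\boldsymbol a_i\boldsymbol a_i^\top$. Conditionally on the sensing vectors, for every $u>0$,*

$$\mathbb P\Big(\|\mathbf W\|_{\max}>\sigma\sqrt{\tfrac{6L\log d}m}\Big)\le\frac2d,\qquad\mathbb P\Big(\|\mathbf W_{\mathcal S^*}\|_{\mathsf F}>u\sigma\sqrt{\tfrac{Ls^*}m}\Big)\le\frac1{u^2}.$$

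*Proof:* Taking $\mathbf V=\boldsymbol e_j\boldsymbol e_j^\top$ in (2) gives $m^{-1}\sum_ia_{ij}^4\le L$. By the Cauchy–Schwarz inequality, $m^{-1}\sum_ia_{ij}^2a_{ik}^2\le L$. Each $W_{jk}$ is therefore centered and sub-Gaussian with variance proxy $\sigma^2L/m$. A union bound over the $d^2$ entries proves the first claim. The second is Markov's inequality, since $\mathbb E\|\mathbf W_{\mathcal S^*}\|_{\mathsf F}^2\le\sigma^2Ls^*/m$. ∎

### D. Proofs of Corollaries 10 and 11

*Proof:* We have $\mathbf G=-\mathbf W-\tau(\mathbf\Sigma^*)^{-1}$. By (5) and Lemma 13, $\|\mathbf G\|_{\max}\le\lambda/4$ with probability at least $1-2/d$. On this event Theorem 8 applies, and its first assertion gives Corollary 10. Iterating (4) with $\delta\le2/3$ gives

$$\|\mathbf\Delta^{(Q)}\|_{\mathsf F}\le\frac3\rho\big(\|\mathbf G_{\mathcal S^*}\|_{\mathsf F}+\varepsilon\sqrt{s^*}\big)+\Big(\frac23\Big)^{Q-1}R.$$

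By the choice of $Q$, the last term is at most $\frac3{2\rho}\sqrt{s^*/m}$. Outside a further event of probability at most $u^{-2}$, Lemma 13 and (5) give $\|\mathbf G_{\mathcal S^*}\|_{\mathsf F}+\varepsilon\sqrt{s^*}\le(u\sigma\sqrt L+C_2+C_3)\sqrt{s^*/m}$. This proves Corollary 11. ∎

## Appendix B: Two Examples

These examples support Remark 9 and are not used in the proofs. In both, there is no noise, $\tau=\varepsilon=0$, and $p_\lambda(t)=\lambda\min\{t,\alpha\lambda\}$. The first two terms on the right of (4) then vanish. Two equal consecutive iterates different from $\mathbf\Sigma^*$ therefore violate (4) for every $\delta<1$.

**Example 14** (Small $c$)**.** Take $d=m=1$, $a_1=1$, $\Sigma^*=3$, $\lambda=2$, $\alpha=1$, $c=1/2$ and $r=3$. With $\rho=L=1$, every hypothesis except $c\ge3/(2\rho)$ holds. The first stage minimizes $(3-x)^2/2+2x$ and returns its starting point $x=1$.

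**Example 15** (Small $C_1$)**.** Let $d=3$, and let $\mathbf N$ have diagonal $(-4,-4,2)$ and all other entries equal to $1$. It is invertible and indefinite. Choose $m=5$ pairwise non-parallel vectors with $\boldsymbol a_i^\top\mathbf N\boldsymbol a_i=0$. Five points on a nondegenerate conic determine it, so the constant Hessian operator $\mathcal H$ has kernel $\mathbb R\mathbf N$. Since $\|\mathbf N\|_0=9$, we get $\rho_8^->0$. Thus [1, Assumption 6] holds with $s^*=3$, $\widetilde s=1$ and some small $C_1>0$.

The all-ones matrix $\mathbf J$ is orthogonal to $\mathbf N$, so $\mathbf J=\mathcal H\mathbf B$ for some symmetric $\mathbf B$. Choose $\alpha>c\ge3/(2\rho_8^-)$, $\lambda>1/\alpha$, $r\ge R$ and $\mathbf\Sigma^*=10t\mathbf I$. Then $\mathbf\Lambda^{(0)}=\lambda\mathbf J$. For large $t$, Assumption 6 holds, and the matrices

$$\widetilde{\mathbf\Sigma}^{(1)}=\mathbf\Sigma^*+t\mathbf N-\lambda\mathbf B,\qquad\widetilde{\mathbf\Sigma}^{(2)}=\widetilde{\mathbf\Sigma}^{(3)}=\mathbf\Sigma^*+t\mathbf N$$

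are positive definite with all entries above $\alpha\lambda$. Hence $\mathbf\Lambda^{(1)}=\mathbf\Lambda^{(2)}=\mathbf 0$. The gradients of $f$ at these three matrices are $-\lambda\mathbf J$, $\mathbf 0$ and $\mathbf 0$, so each solves its stage exactly. Inequality (4) fails at $q=3$.
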